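# Exact subgroup recovery in functional change-plane models with Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A change-plane model splits $n$ subjects into two subgroups by a hyperplane with $q$ unknown coefficients. This paper determines when a functional response with Gaussian errors allows every subject to be assigned correctly. Let $\rho$ be the error probability of classifying one subject from its own curve, and let $q\to\infty$ with $q=o(n)$. Call a random design regular if its grouping variables are light-tailed, independent of the effect modifiers, and neither concentrated near nor absent from the candidate hyperplanes.

For regular designs with known coefficient functions and covariance, exact recovery is possible if and only if $q\rho\to0$, and a polynomial-time procedure achieves it. Least squares is strictly worse. Under an additional density bound it fails, for every fixed weight matrix, once $\min(n,q^{3/2})\rho\to\infty$.

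For two mean curves at Mahalanobis distance $\Delta$, the optimal threshold for $\Delta^2$ is, to first order, $8\log q$ for regular designs and $(\sqrt{2\log n}+\sqrt{2\log q})^2$ for the worst fixed design. If the two curves and an unstructured covariance on $M$ grid points are unknown, both thresholds are multiplied by $1/(1-\kappa)$, provided that $M/n\to\kappa<1$, $q\le n/\log^5n$, and the subgroups have comparable sizes.

*Keywords:* Accuracy rate; Change-plane analysis; Exact recovery; Functional response; Unknown covariance.

## 1 Introduction

A curve or an image can say much more about a subject's subgroup than a single measurement. Delaigle and Hall (2012) showed that functional data may even permit classification without error. Guan, Li, Liu and You (2025) introduced change-plane analysis for functional responses and assessed it by the accuracy rate, the proportion of sampled subjects placed in the correct subgroup. In one of their experiments, weighting by the estimated covariance raised this rate from 0.886 to 0.980. It is natural to ask how high the rate can be, when it can equal one, and whether weighted least squares reaches that limit.

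On a grid $s_1,\dots,s_M$, their model is
$$
\mathbb Y_i=BX_i+D\tilde X_i\,b_i+\varepsilon_i,\qquad b_i=b_i(\gamma)=I\{U_i(\gamma)>0\},\qquad U_i(\gamma)=Z_{1i}+Z_{2i}^{\mathrm T}\gamma. \tag{1}
$$
Here $X_i\in\mathbb R^p$ has subvector $\tilde X_i\in\mathbb R^d$, and $\gamma\in\mathbb R^q$. The rows of $B$ and $D$ are the coefficient functions $\beta(s_m)^{\mathrm T}$ and $\delta(s_m)^{\mathrm T}$. The vector $\varepsilon_i$ combines individual variation and measurement error, and we take it to be $\mathcal N(0,\Phi)$. With $G$ the standard normal distribution function, put
$$
\Delta_i^2=(D\tilde X_i)^{\mathrm T}\Phi^{-1}D\tilde X_i,\qquad \rho=E\,G(-\Delta_i/2).
$$
We call the case $X_i=\tilde X_i=1$ the *two-curve model*, and then write $\Delta_i=\Delta$.

Existing change-plane theory concerns the coefficient $\gamma$. For fixed $q$, Seo and Linton (2007), Mukherjee et al. (2020) and Guan et al. (2025) studied smoothed estimators. Kang et al. (2022) treated the unsmoothed estimator, and Ohnishi and Li (2026) a smoothed posterior. For growing $q$ and scalar responses, Mukherjee, Banerjee and Ritov (2021) obtained the rate $(q/n)\log(n/q)$. These results leave the labels of the subjects nearest the plane undetermined.

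Sharp thresholds for exact recovery are known when the labels are not tied to covariates. In a low-dimensional Gaussian mixture the threshold is $\Delta^2=8\log n$ (Ndaoud, 2022), and Butucea et al. (2018) found the threshold for sparse vectors. We know of no such result for change planes.

The paper makes four contributions. First, for regular designs we show that exact recovery is governed by $q\rho$, however large $n$ is. Second, under a density bound, we show that least squares and maximum likelihood miss this limit. Third, we find the threshold for the worst fixed design. Fourth, in the two-curve model we find the first-order cost of not knowing the curves and the covariance.

The table gives the first-order thresholds for $\Delta^2$ in the two-curve model as $q\to\infty$, under the conditions of the theorems cited.

| | Regular design | Worst fixed design |
|---|---|---|
| Best procedure, curves and $\Phi$ known (Theorems 1, 3) | $8\log q$ | $(\sqrt{2\log n}+\sqrt{2\log q})^2$ |
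| Maximum likelihood, curves and $\Phi$ known (Theorems 2, 3) | $\min(12\log q,\,8\log n)$ | $8\log n$ |
| Best procedure, all unknown, $M/n\to\kappa<1$ (Theorem 4) | $\dfrac{8\log q}{1-\kappa}$ | $\dfrac{(\sqrt{2\log n}+\sqrt{2\log q})^2}{1-\kappa}$ |

Section 2 describes the procedures, Section 3 states their properties and the matching lower bounds, and Section 4 discusses limitations. The Supplementary Material contains all proofs.

## 2 Estimation Procedure

For estimated labels $\hat b_i$, let $N=\sum_iI(\hat b_i\ne b_i)$, so that the accuracy rate is $1-N/n$. If $N=0$, a linear program turns the labels into a plane that classifies the whole sample correctly. The log-likelihood ratio carried by the curve of subject $i$ is
$$
\lambda_i=(D\tilde X_i)^{\mathrm T}\Phi^{-1}(\mathbb Y_i-BX_i-D\tilde X_i/2).
$$
Sections 2.1 and 2.2 treat these scores as known, and Section 2.3 estimates them.

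### 2.1 Regular Designs

Let $\gamma$ lie in the unit ball $\Upsilon$ of $\mathbb R^q$. We first locate the plane to within order $q/n$, and then weigh each subject's distance from it against that subject's curve. The first stage follows the localization idea of Awasthi, Balcan and Long (2017), with a convex loss of the kind used for noisy perceptrons (Bylander, 1994).

The inputs are the scores and the working signs $\tilde\sigma_i=\mathrm{sign}(\lambda_i)/(1-2\rho)$. The tuning constants $A,C_0,C_1$ depend only on the constants in the assumptions below.

**Algorithm 1.**

1. Halve the sample and put $k_0=\lfloor\log_2\{n/(C_0q)\}\rfloor$. From the first half, take disjoint batches $\mathcal B_k$ of sizes $\lfloor2^{-(k_0-k)/2}n/8\rfloor$, for $0\le k\le k_0$.
2. Set $\gamma^{(0)}=0$. For each $k$, with $r=2^{-k}$, let $\gamma^{(k+1)}$ minimize the convex function
$$
\sum_{i\in\mathcal B_k}I\{|U_i(\gamma^{(k)})|\le Ar\}\,\{|U_i(\gamma')|-\tilde\sigma_iU_i(\gamma')\} \tag{2}
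$$
over $\gamma'\in\Upsilon$ with $\|\gamma'-\gamma^{(k)}\|\le r$.
3. With $\hat\gamma=\gamma^{(k_0+1)}$ and $h=C_1q/n$, label the second half by $\hat b_i=I\{\lambda_i+U_i(\hat\gamma)/h>0\}$.
4. Exchange the halves and repeat.

### 2.2 Arbitrary Designs

Now let the design be fixed and $\gamma$ unrestricted, in the two-curve model. The change-plane labelings have VC dimension at most $q$.

For a set of subjects, form the graph whose vertices are the change-plane labelings of that set, joining two labelings when they differ at one subject. Haussler, Littlestone and Warmuth (1994) proved that this *one-inclusion graph* can be oriented so that every out-degree is at most the VC dimension. Fix such an orientation for every set.

**Algorithm 2** (threshold $t\ge\Delta/2$).

1. Put $y_i=\lambda_i/\Delta+\Delta/2$, which is $\mathcal N(\Delta b_i,1)$. Assign label 1 if $y_i>t$ and label 0 if $y_i<\Delta-t$. Let $S$ be the set of subjects so labeled.
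2. For each $i\notin S$, list the labelings of $S\cup\{i\}$ that agree with Step 1 on $S$. If there is one, use it. If there are two, use the one to which their edge points. If there is none, assign 0.

### 2.3 Unknown Curves and Covariance

We remain in the two-curve model. For a nonconstant vector $g$ indexed by a training set, regress $g_i$ on $(1,\mathbb Y_i)$. Let $\hat f_g$ be the fitted affine function, and let $Q(g)$ be the residual sum of squares divided by the centered total sum of squares. This is Wilks' ratio. Davis, Díaz and Wang (2021) used a criterion of this form for clustering with unknown covariance.

**Algorithm 3** ($K$ folds, working distance $\bar\Delta$). Split the sample into $K$ folds of nearly equal size. For each target fold, let $\mathcal V$ be another fold and let the remaining folds form the training set $\mathcal T$.

1. Form a list of nonconstant labelings of $\mathcal T$.
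   - For an arbitrary design, take all change-plane labelings.
   - For a regular design, let $g_0$ minimize $Q$ over the centered linear combinations of the grouping variables, with $\|g_0\|^2=|\mathcal T|$. This is an eigenvalue problem. For each $(u,v)\in n^{-1}\mathbb Z^2\cap[-n,n]^2$, minimize $\sum_{i\in\mathcal V}[\,|U_i(\gamma')|-\{u+v\hat f_{g_0}(\mathbb Y_i)\}U_i(\gamma')]$ over $\Upsilon$, and list the resulting labeling.
2. Let $\hat g$ minimize $Q$ over the list. On the target fold, put $\hat\lambda_i=\bar\Delta^2\{\hat f_{\hat g}(\mathbb Y_i)-1/2\}$.
3. On the target fold, run Algorithm 1 with $\hat\lambda_i$ and $\tilde\sigma_i=\mathrm{sign}(\hat\lambda_i)$, or Algorithm 2 with $\hat\lambda_i$ and $\bar\Delta$.

Finally, match the subgroup names across folds by majority agreement of the labelings $\hat g$.

## 3 Asymptotic Properties

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $q$ or $M$.

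### 3.1 Subgroup Identification with Known Curves and Covariance

**Assumption 1.** The errors $\varepsilon_i$ are independent $\mathcal N(0,\Phi)$ vectors, independent of the covariates, and $\Phi$ is positive definite.

**Assumption 2** (regular design). The pairs $(X_i,Z_i)$, where $Z_i=(Z_{1i},Z_{2i})$, are i.i.d. Moreover, $\tilde X$ is independent of $Z$, $\gamma\in\Upsilon$, and:

(i) $E\exp(c|a^{\mathrm T}Z|)\le2$ for every unit vector $a$;

(ii) the conditional density of $Z_1$ given $Z_2$ is at most $C$;

(iii) for all $\gamma,\gamma'\in\Upsilon$ and $k=0,1$,
$$
P\{b(\gamma)\ne b(\gamma')\}\ge c\|\gamma-\gamma'\|,\qquad P\{b(\gamma)=b(\gamma')=k\}\ge c.
$$

The first inequality in (iii) is a wedge condition like that of Mukherjee, Banerjee and Ritov (2021). Conditions (i)–(iii) hold when $Z_1$ is standard normal and independent of $Z_2=(1,Z^*)$, where $Z^*$ is isotropic log-concave or has independent, standardized, uniformly sub-exponential coordinates. The independence of $\tilde X$ and $Z$ covers a constant or a randomized treatment.

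We say that exact recovery is *possible* if some procedure has $\inf_\gamma P_\gamma(N=0)\to1$.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, $B,D,\Phi$ are known, $q\to\infty$ and $q=o(n)$. Then, for large $n$:

(i) If $\rho\le1/2-c$, Algorithm 1 runs in polynomial time and $\sup_\gamma E_\gamma N\le Cq\rho+Ce^{-q}$.

(ii) Every procedure has $\sup_\gamma E_\gamma N\ge cq\rho$ and $\inf_\gamma P_\gamma(N=0)\le(e^{-q}+e^{-cq\rho})^{1/2}$.

In particular, exact recovery is possible if and only if $q\rho\to0$.

Classifying each curve separately gives $n\rho$ errors on average. Theorem 1 shows that the plane replaces $n$ by $q$, and that no further gain in order is available. In the two-curve model, $q\rho\to0$ is equivalent to
$$
\Delta^2-8\log q+4\log\log q\to+\infty.
$$

Next consider the least squares estimator with a nonrandom positive definite weight $\mathbf W$. It minimizes
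$$
\sum_{i=1}^n\big\|\mathbf W^{1/2}\{\mathbb Y_i-BX_i-D\tilde X_ib_i(\gamma')\}\big\|^2 \tag{3}
$$
over $\gamma'\in\Upsilon$, using the true $B$ and $D$. The choice $\mathbf W=\Phi^{-1}$ gives maximum likelihood.

**Theorem 2.** Suppose that the conditions of Theorem 1 hold, $\|\gamma\|\le1/2$, $\Delta_i>0$ almost surely, and $Z_2=(1,Z^*)$, where $Z^*$ has a density bounded by $C^q$.

(i) If $\min(n,q^{3/2})\rho\to\infty$, then for any $\mathbf W$, with probability tending to one, every minimizer of (3) misclassifies some subject.

(ii) If $\min(n,q^{3/2})\rho\to0$ and $\mathbf W=\Phi^{-1}$, then with probability tending to one every minimizer classifies all subjects correctly.

The density bound holds, for example, for independent coordinates with uniformly bounded densities. The exponent $3/2$ has a geometric interpretation. Least squares must prefer the true partition to every adjacent partition, and these correspond to the facets of a random polytope. Kabluchko (2021) showed that the analogous isotropic Poisson zero cell has of order $q^{3/2}$ facets in expectation.

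**Remark 1.** The gap can be polynomial in the number of grid points. Suppose that the eigenvalues of $D^{\mathrm T}\Phi^{-1}D$ are of order $M$, that $d$ is fixed, and that $\tilde X$ has a bounded density that is bounded below near the origin. Then $\rho\asymp M^{-d/2}$. Algorithm 1 succeeds when $M\gg q^{2/d}$, whereas for $n\ge q^{3/2}$ least squares fails when $M\ll q^{3/d}$.

For arbitrary designs, define
$$
R_n=\min_t\,\{nG(-t)+qG(t-\Delta)\}.
$$
The minimum is attained at $t=\Delta/2+\Delta^{-1}\log(n/q)$.

**Theorem 3.** Consider the two-curve model under Assumption 1, with known curves and covariance, $\Delta>0$, $3\le q\le n$ and $\gamma\in\mathbb R^q$.

(i) For every fixed design and every $\gamma$, Algorithm 2 with the minimizing $t$ has $P(N>0)\le2R_n$.

(ii) There is a design on which every procedure has $\inf_\gamma P_\gamma(N=0)\le\exp(-R_n/16)$.

(iii) The smallest success probability of maximum likelihood, over all designs and all $\gamma$, equals $(1-\rho)^n$.

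Thus exact recovery is possible uniformly over designs if and only if $R_n\to0$. As $q\to\infty$, we have $R_n\to0$ when $\Delta\ge\sqrt{2\log n}+\sqrt{2\log q}$, and $R_n\to\infty$ when $\Delta$ is at most $1-\epsilon$ times this value. For $q=o(n)$ this agrees to first order with the threshold for $q$-sparse vectors (Butucea et al., 2018).

Part (i) uses only the VC dimension. It therefore applies to any family of two-group partitions, such as those built from several planes.

### 3.2 Subgroup Identification with Unknown Curves and Covariance

The next theorem covers two settings.

- **(R)** Assumption 2 holds, and $\Delta_*=\sqrt{8\log q}$.
- **(F)** The design is fixed and arbitrary, each subgroup has at least $cn$ members for some $c\le1/4$, and $\Delta_*=\sqrt{2\log n}+\sqrt{2\log q}$.

Recovering the partition means recovering all labels up to an exchange of the two names.

**Theorem 4.** Consider the two-curve model under Assumption 1, with $\beta$, $\delta$ and $\Phi$ unknown and unrestricted. Suppose that $M/n\to\kappa\in[0,1)$, $q\to\infty$ and $q\le n/\log^5n$. Fix $\epsilon\in(0,1)$. In each of the settings (R) and (F):

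(i) Algorithm 3, suitably tuned, recovers the partition with probability tending to one, uniformly over $(1-\kappa)\Delta^2\ge(1+\epsilon)\Delta_*^2$. In setting (R) it runs in polynomial time.

(ii) If $0<(1-\kappa)\Delta^2\le(1-\epsilon)\Delta_*^2$, the worst-case success probability of every procedure tends to zero. The worst case is over parameters with this $\Delta$ and, in setting (F), over designs.

The factor $1-\kappa$ is classical in discriminant analysis with labeled training data (Raudys and Young, 2004). Theorem 4 shows that it is the whole first-order cost even though no labels are observed.

**Remark 2.** If $M>n$, the proof of (ii) applies to every $\Delta$. Some structure on the curves or the covariance is then indispensable. Part (i) can always be applied after projecting the curves onto fewer basis functions, with $\Delta$ computed for the projected data.

On smaller grids, the condition of Theorem 1 remains sufficient in the full model (1) with all parameters unknown.

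**Theorem 5.** Suppose that Assumptions 1 and 2 hold, $p$ and $d$ are fixed, $q\to\infty$ and $M^4q\log^2n=o(n)$. Suppose that $\|X\|$, $\|\Phi^{-1}\|$ and the entries of $B,D,\Phi$ are bounded by $C$, and that
$$
E[XX^{\mathrm T}I\{b(\gamma)=b(\gamma')=k\}]\succeq cI_p\qquad(\gamma,\gamma'\in\Upsilon,\ k=0,1).
$$
Then exact recovery without knowledge of $B,D,\Phi$ is possible if and only if $q\rho\to0$.

## 4 Discussion

Under a regular design, the signal needed to classify everyone depends on the number of grouping variables and not on the sample size. Reaching this limit requires combining the fitted plane with each subject's own curve. Under the conditions of Theorem 2, no fixed weighting of the least squares criterion is enough.

The results have limitations. The errors are Gaussian. Theorem 2 concerns the unsmoothed criterion with the true coefficient functions. We do not claim polynomial running time for Algorithm 2 or for the pilot estimator in Theorem 5. The factor $1/(1-\kappa)$ is proved only for the two-curve model with unstructured covariance, and its analogue under smoothness assumptions with $M\gg n$ remains open.

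## Supplementary Material

Constants may change from line to line. Write $U_i=U_i(\gamma)$, $\sigma_i=2b_i-1$ and $\zeta_i=\sigma_i\lambda_i$. We say that $\gamma'$ *flips* subject $i$ if $b_i(\gamma')\ne b_i$. This implies $|U_i|\le|Z_{2i}^{\mathrm T}(\gamma'-\gamma)|$. By Sauer's lemma, there are at most $(en/q)^q$ change-plane labelings of the sample.

### S.1 Preliminary lemmas

Assumptions 1 and 2 are in force in this subsection.

**Lemma 1.** The variable $\zeta_i$ is independent of $Z_i$, and $P(\zeta_i\le-a)\le2\rho e^{-a/2}$ for every real $a$.

*Proof.* Given the covariates, $\zeta_i\sim\mathcal N(\Delta_i^2/2,\Delta_i^2)$, and $\Delta_i$ is independent of $Z_i$. Condition on $\Delta_i=\Delta$. The case $\Delta=0$ is immediate. Otherwise $\zeta_i$ has density $e^{x/2-\Delta^2/8}\varphi(x)$, where $\varphi$ is the $\mathcal N(0,\Delta^2)$ density. Hence
$$
e^{a/2}P(\zeta_i\le-a\mid\Delta_i=\Delta)\le e^{-\Delta^2/8}\int e^{-|x+a|/2}\varphi(x)\,dx.
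$$
A convolution of two symmetric unimodal functions is largest at zero, where the right side equals $2G(-\Delta/2)$. Now average over $\Delta_i$. ∎

**Lemma 2.** There are constants $A\ge1$ and $c_1\in(0,1]$ such that, if $\gamma'\in\Upsilon$, $r/2\le\|\gamma'-\gamma\|\le2r$ and $\|\bar\gamma-\gamma\|\le r$, then
$$
P\{\gamma'\text{ flips the subject},\ |U(\gamma')|\ge c_1r,\ |U(\bar\gamma)|\le Ar\}\ge c_1r.
$$

*Proof.* A flip has probability at least $cr/2$, and $P\{|U(\gamma')|<c_1r\}\le Cc_1r$. A flip also implies
$$
|U(\bar\gamma)|\le V:=|Z_2^{\mathrm T}(\gamma'-\gamma)|+|Z_2^{\mathrm T}(\bar\gamma-\gamma)|.
$$
By Assumption 2(i) and (ii), $P\{Ar<|U(\bar\gamma)|\le V\}\le CE\{VI(V>Ar)\}\le Cr/A$. Take $c_1$ small and $A$ large. ∎

**Lemma 3.** Fix $\bar\gamma$ and $r>0$, and let $I_i=I\{|U_i(\bar\gamma)|\le Ar\}$. Let $(Z_i,\phi_i)$, $i\le m$, be i.i.d., where $\phi_i$ is a random $L$-Lipschitz function with $I_i|\phi_i(0)|\le Lr$. For each $\epsilon>0$ there are constants $c',C'$, depending also on $\epsilon$ and $L$, such that if $mr\ge C'q$, then with probability at least $1-3e^{-c'mr}$,
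$$
\sup_{\|w\|\le r}\Big|\frac1m\sum_iI_i\phi_i(w^{\mathrm T}Z_{2i})-E\,I_1\phi_1(w^{\mathrm T}Z_{21})\Big|\le\epsilon r^2.
$$

*Proof.* We have $P(I_i=1\mid Z_{2i})\le Cr$. Bernstein's inequality bounds the deviation at $w=0$ by $\epsilon r^2/2$ with probability at least $1-2e^{-c'mr}$.

Let $V$ be $m$ times the supremum with $\phi_i$ replaced by $\phi_i-\phi_i(0)$, and let $\omega_i$ be independent random signs. Apply symmetrization, the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12), and a $1/2$-net of the unit sphere. For small $t>0$ this gives
$$
Ee^{tV/(8Lr)}\le E\exp\Big(\frac t2\Big\|\sum_i\omega_iI_iZ_{2i}\Big\|\Big)
\le5^q\sup_{\|a\|=1}\big[1+EI_1\{\cosh(ta^{\mathrm T}Z_{21})-1\}\big]^m\le5^qe^{Cmrt^2}.
$$
Thus $P(V>\epsilon mr^2/2)\le5^q\exp\{Cmrt^2-\epsilon mrt/(16L)\}$. Choose $t$ small and then $C'$ large. ∎

### S.2 Proof of Theorem 1

We prove both parts in forms that will be used again.

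**Proposition 1.** Suppose that Assumption 2 holds and $q=o(n)$. Run Algorithm 1 on any i.i.d. triples $(Z_i,\lambda_i,\tilde\sigma_i)$ such that
$$
|\tilde\sigma_i|\le C,\qquad|E(\tilde\sigma_i\mid Z_i)-\sigma_i|\le c_0,\qquad P(\sigma_i\lambda_i\le-a\mid Z_i)\le2\bar\rho e^{-a/2}\quad(a\in\mathbb R),
$$
where $c_0$ is a sufficiently small constant. Then $EN\le Cq\bar\rho+Ce^{-q}$.

*Proof.* Consider stage $k$, condition on the earlier batches, and suppose that $\|\gamma^{(k)}-\gamma\|\le r=2^{-k}$. Let $I$ be the indicator in (2).

The quantity $|U(\gamma')|-\sigma U(\gamma')$ equals $2|U(\gamma')|$ on a flip and zero otherwise. Also, $E\{I|U(\gamma')|\}\le Cr^2$ for feasible $\gamma'$. The mean of a summand of (2) is therefore at most $Cc_0r^2$ at $\gamma'=\gamma$. By Lemma 2, it is at least $(2c_1^2-Cc_0)r^2$ at every feasible $\gamma'$ with $\|\gamma'-\gamma\|\ge r/2$.

Take $Cc_0\le c_1^2/2$ and apply Lemma 3 with $\epsilon=c_1^2/4$. On the event of that lemma, $\|\gamma^{(k+1)}-\gamma\|\le r/2$. An optimization error of $c_1^2r^2/4$ in the averaged loss is harmless, so polynomial time suffices.

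Put $j=k_0-k$. Since $|\mathcal B_k|r\ge C_0q2^{j/2}/16$, stage $k$ is the first to fail with probability at most $3\exp(-2q2^{j/2})$ when $C_0$ is large. In that case $v=\hat\gamma-\gamma$ satisfies $\|v\|\le3\cdot2^{-k}\le C2^jq/n$. If no stage fails, then $\|v\|\le C_0q/n$. Consequently,
$$
nE\{\|v\|I(\text{some stage fails})\}\le Cq\sum_{j\ge0}2^j\exp(-2q2^{j/2})\le Ce^{-q}. \tag{4}
$$

A subject in the other half is independent of $v$. Put $V=|Z_{2i}^{\mathrm T}v|$. Misclassification implies $\sigma_i\lambda_i\le-(|U_i|-V)/h$. Integrating over $U_i$, whose conditional density is bounded, gives
$$
P(\hat b_i\ne b_i\mid Z_{2i},v)\le C\bar\rho h+CV\min\{1,\,2\bar\rho e^{V/(2h)}\}.
$$
If $\|v\|\le C_0q/n$ and $C_1$ is large, Assumption 2(i) bounds the mean of the right side by $C\bar\rho h$. For any $v$, the mean is at most $C(\bar\rho h+\|v\|)$. Sum over subjects and use (4). ∎

Since $E\,\mathrm{sign}(\zeta_i)=1-2\rho$, the working signs of Section 2.1 are conditionally unbiased for $\sigma_i$. Part (i) now follows from Lemma 1. Part (ii) is the case $|T|=n$ of the next result.

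**Proposition 2.** Suppose that Assumptions 1 and 2 hold and $q\le n$. Let $\gamma$ be uniform on $\Upsilon$, and let $T$ be a fixed set of subjects. Any procedure, even one that is told $B,D,\Phi$ and the labels outside $T$, satisfies
$$
EN\ge cq\rho|T|/n,\qquad P(N=0)^2\le e^{-q}+\exp(-cq\rho|T|/n).
$$

*Proof.* Given the covariates, the pointwise minimum of the two possible densities of $\mathbb Y_i$ has mass $2G(-\Delta_i/2)$. With that probability, we may therefore draw $\mathbb Y_i$ from a law that does not depend on $b_i$. Let $S$ be the set of subjects in $T$ for which this happens. Each subject of $T$ enters $S$ independently with probability $2\rho$, and $S$ is independent of $\gamma$ and of all the $Z_i$.

Reveal $S$ and all labels outside $S$. The responses then carry no further information about $\gamma$. The posterior is uniform on the cell of $\Upsilon$ that produces the revealed labels. Let $\gamma'$ be a conditionally independent draw from that cell, and let $F$ be the number of subjects in $S$ that it flips. The triangle inequality and Jensen's inequality give
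$$
EN\ge EF/2,\qquad P(N=0)^2\le P(F=0).
$$

We now count cells, as in Long (1995). Condition on $S$ and on the $Z_i$ with $i\notin S$. A ball of radius $r$ has prior mass at most $r^q$. A cell of prior mass $\pi$ thus contributes at most $\pi\cdot r^q/\pi$ to $P(\|\gamma'-\gamma\|\le r)$. This probability is therefore at most $(enr/q)^q$, which equals $e^{-q}$ for $r=q/(e^2n)$.

The $Z_i$ with $i\in S$ are independent of $(\gamma,\gamma')$. So, outside an event of conditional probability $e^{-q}$, the count $F$ is binomial with $|S|$ trials and success probability at least $cq/n$. Averaging over $|S|\sim\mathrm{Bin}(|T|,2\rho)$ proves both claims. ∎

### S.3 Proof of Theorem 2

*Part (i).* We use two classical inequalities.

- For a centered Gaussian vector, the probability of an intersection of symmetric slabs is at least the product of their probabilities (Šidák, 1967).
- A symmetric convex body $\mathcal K\subset\mathbb R^j$ and its polar satisfy $\mathrm{vol}(\mathcal K)\,\mathrm{vol}(\mathcal K^\circ)\le(2\pi e/j)^j$. This follows from the Blaschke–Santaló inequality (Schneider, 2014).

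Put $d_i=D\tilde X_i$. Flipping subject $i$ changes (3) by $d_i^{\mathrm T}\mathbf Wd_i+2\sigma_id_i^{\mathrm T}\mathbf W\varepsilon_i$. Let $S$ be the set of subjects for which this change is negative. By the Cauchy–Schwarz inequality,
$$
d_i^{\mathrm T}\mathbf Wd_i\le\Delta_i(d_i^{\mathrm T}\mathbf W\Phi\mathbf Wd_i)^{1/2}.
$$
Hence each subject enters $S$ with probability at least $\rho$, independently of the other subjects and of all the $Z_i$. It suffices to find a point of $\Upsilon$ that flips a nonempty subset of $S$ and nothing else.

Let $w\sim\mathcal N(0,qn^{-2}I_{q-1})$, and let $\pi_i$ be the probability, over $w$, that $|w^{\mathrm T}Z_i^*|<|U_i|$. Since $\int_0^\infty-\log\{2G(x)-1\}\,dx<\infty$, Assumption 2(ii) gives
$$
E(-\log\pi_i)\le C\sqrt q\,E\|Z_i^*\|/n\le Cq/n.
$$
Fix $H>1$. By Markov's inequality, $\prod_{i\notin S}\pi_i\ge e^{-Hq}$ with probability at least $1-C/H$. Work on this event. Choose $C_H$ so that $P(\|w\|>C_Hq/n)\le e^{-Hq}/2$, and define
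$$
\mathcal K=\{w:\ \|w\|\le C_Hq/n,\ \ |w^{\mathrm T}Z_i^*|<|U_i|\text{ for all }i\notin S\}.
$$
By Šidák's inequality, $\mathcal K$ has Gaussian measure at least $e^{-Hq}/2$. Therefore
$$
\mathrm{vol}(\mathcal K)\ge\tfrac12e^{-Hq}(2\pi q/n^2)^{(q-1)/2},\qquad\mathrm{vol}(\mathcal K^\circ)\le(C_H'\,n/q^{3/2})^{q-1}.
$$
Put $x=\min(c_Hq^{3/2}/n,\,1/2)$ with $c_H$ small. The density bound then gives $P(Z^*\in x\mathcal K^\circ)\le2^{-q}$ for an independent copy $Z^*$.

Shifting the intercept by $x$ in Assumption 2(iii) shows that $P(|U|\le x)\ge cx$. Given $S$ and the $Z_i$ outside $S$, each $i\in S$ therefore satisfies
$$
|U_i|\le x\quad\text{and}\quad Z_i^*\notin x\mathcal K^\circ
$$
independently, with probability at least $cx-Cx2^{-q}\ge cx/2$.

For such an $i$, some $w\in\mathcal K$ has $|w^{\mathrm T}Z_i^*|>|U_i|$. One of the points $\gamma\pm(0,w)$ flips $i$. It flips no subject outside $S$, and it lies in $\Upsilon$ for large $n$. The true labeling thus minimizes (3) with probability at most $C/H+\exp(-cnx\rho/2)$. Let $n\to\infty$ and then $H\to\infty$.

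*Part (ii).* With $\mathbf W=\Phi^{-1}$, flipping subject $i$ adds $2\zeta_i$ to (3). If $n\rho\to0$, then all the $\zeta_i$ are positive with probability tending to one. Passing to subsequences, we may thus assume that $q^{3/2}\rho\to0$.

Let $r_0=C_2q/n$ with $C_2$ large, and let $r=2^jr_0\le2$. Apply Lemma 3 with $\bar\gamma=\gamma$ and
$$
\phi_i(x)=I(\zeta_i\ge1)\min\big[\{-\sigma_i(U_i+x)\}_+,\,r\big].
$$
By Lemmas 1 and 2, the mean is at least $c_1^2r^2/2$ whenever $\|w\|=r$ and $\gamma+w\in\Upsilon$. The set of flipped subjects grows along rays from $\gamma$. Hence, with probability at least $1-3e^{-cnr}$, every $\gamma'\in\Upsilon$ with $\|\gamma'-\gamma\|\ge r$ flips at least $c_1^2nr/4$ subjects having $\zeta_i\ge1$.

If also $\|\gamma'-\gamma\|\le2r$, the negative $\zeta_i$ of the flipped subjects have total size at most
$$
\sum_i(\zeta_i)_-\,I(|U_i|\le2r\|Z_{2i}\|).
$$
By Lemma 1, this sum has mean and variance at most $Cnr\sqrt q\,\rho=o(nr)$. By Chebyshev's inequality, it exceeds $c_1^2nr/8$ with probability at most $C/(nr)$.

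These failure probabilities sum over $j$ to $O(1/q)$. So, with probability tending to one, all minimizers lie within $r_0$ of $\gamma$. Finally, the probability that some subject has both $|U_i|\le r_0\|Z_{2i}\|$ and $\zeta_i\le0$ is at most $Cq^{3/2}\rho\to0$. ∎

### S.4 Proof of Theorem 3

*Part (i).* We prove a slightly more general bound. Suppose that Step 1 of Algorithm 2 treats the subjects independently, labels each one wrongly with probability at most $\pi$, and leaves subject $i$ unlabeled with probability $\eta_i\le\eta<1$.

Let $\mathrm{err}(i,S)$ indicate that Step 2 errs at $i$ when it is given the true labels on $S$. For any set $S$, we have $\sum_{i\in S}\mathrm{err}(i,S\setminus\{i\})\le q$, because each error corresponds to an edge leaving the true vertex. By independence,
$$
E\sum_{i\notin S}\mathrm{err}(i,S)=E\sum_{i\in S}\frac{\eta_i}{1-\eta_i}\,\mathrm{err}(i,S\setminus\{i\})\le\frac{q\eta}{1-\eta}.
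$$
It follows that
$$
P(N>0)\le n\pi+q\eta/(1-\eta). \tag{5}
$$
Take $\pi=G(-t)$ and $\eta=G(t-\Delta)$. If $R_n\le1/2$, then $\eta\le1/2$ and (5) is at most $2R_n$. Otherwise the claim is trivial.

*Part (ii).* Form $k=\lfloor(q-1)/2\rfloor\ge q/4$ blocks of $m=\lfloor n/k\rfloor$ subjects, so that $km\ge n/2$. Reserve one coordinate of $Z_2$ for an intercept, with coefficient zero, and give each block two coordinates of its own.

Subject $j$ of a block has $Z_1=-j^2$, the values $(1,j)$ in that block's coordinates, and zero in all other non-intercept coordinates. Leftover subjects have $Z_1=\pm1$ and zero non-intercept coordinates, so their labels are fixed. Separately in each block, we can arrange $U=1/2-(j-j_0)^2$ for any $j_0\in\{0,\dots,m\}$. This selects subject $j_0$ alone, or nobody when $j_0=0$.

Independently across blocks, give $j_0=0$ prior probability $1/2$ and spread the remainder uniformly. The rule that maximizes the probability of exact recovery chooses the posterior mode in each block. It selects the largest $y_j$ if that value exceeds $t_0=\Delta/2+\Delta^{-1}\log m$, and nobody otherwise. Its error probability in one block is at least
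$$
\tfrac12\big[1-\{1-G(-t_0)\}^m\big]+\tfrac12G(t_0-\Delta)\ \ge\ \tfrac14\min\{1,\ mG(-t_0)+G(t_0-\Delta)\}.
$$
Since $R_n\le q\le4k$, this is at least $R_n/(16k)$. Independence of the blocks gives the claim.

*Part (iii).* Maximum likelihood succeeds whenever all $\zeta_i>0$, an event of probability $(1-\rho)^n$. For a single block of $n$ subjects with $j_0=0$, every subject can be flipped alone, so this event is also necessary. ∎

### S.5 Proof of Theorem 4

*Part (i).* Let $m=|\mathcal T|$, so that $M/m\to\kappa'=\kappa K/(K-2)$. Choose $K$ large and $\epsilon'>0$ small so that $\kappa'<1$ and
$$
(1-\kappa')(1+\epsilon)>(1-\kappa)(1+2\epsilon')^2. \tag{6}
$$
Put $\bar\Delta=(1+2\epsilon')\Delta_*$. For large $K$, each subgroup makes up at least a fixed fraction of $\mathcal T$. The statements below hold with probability tending to one, uniformly in the parameters.

*Step 1: the regression.* Algorithm 3 is unchanged by invertible affine maps of the response. We may therefore take $\mathbb Y_i=(y_i,W_i)$, where $y_i=b_i+\xi_i/\Delta$ and $(\xi_i,W_i)$ is standard normal in $\mathbb R^M$.

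Center all vectors indexed by $\mathcal T$, including the columns of the matrix $W$. Let $P^\perp$ project onto the orthogonal complement of these columns, and let $W^+$ be the pseudoinverse. For a fixed centered unit vector $x$, rotational invariance gives
$$
\|P^\perp x\|^2\sim\mathrm{Beta}\Big(\frac{m-M}2,\frac{M-1}2\Big),\qquad\|W^+x\|^2\overset d=\frac{1-\|P^\perp x\|^2}{\chi^2_{m-M+1}}.
$$
When $M=1$, these quantities equal 1 and 0. For each fixed small $u>0$ and large $n$, the relations
$$
\|P^\perp x\|^2\approx1-\kappa',\qquad m\|W^+x\|^2\approx\kappa'/(1-\kappa') \tag{7}
$$
therefore hold to within $u$, except with probability $Ce^{-cu^2m}$.

A quadratic form on a $j$-dimensional subspace is controlled by a net of $9^j$ points. Since $q\log n=o(n)$, a union bound shows that (7) holds to within $o(1)$ for all unit vectors in all the spaces $\mathrm{span}(y,g)$. Here $g$ ranges over the change-plane labelings and the linear combinations of the grouping variables.

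Write $g=\theta_gy+r_g$ with $r_g\perp y$. The fitted coefficient of $y$ is $\hat\theta_g=y^{\mathrm T}P^\perp g/y^{\mathrm T}P^\perp y$, and that of $W$ is $\hat\alpha_g=W^+(g-\hat\theta_gy)$. By (7), uniformly in $g$,
$$
\begin{gathered}
Q(g)=\{1-\kappa'+o(1)\}\sin^2(g,y),\qquad|\hat\theta_g-\theta_g|=o(\|r_g\|/\|y\|),\\
\|\hat\alpha_g\|^2=\Big\{\frac{\kappa'}{1-\kappa'}+o(1)\Big\}\frac{\|r_g\|^2}m.
\end{gathered} \tag{8}
$$
For a subject independent of the data used to construct $\hat f_g$, and conditionally on those data and on $Z_i$,
$$
\hat f_g(\mathbb Y_i)\sim\mathcal N(a_g+\hat\theta_gb_i,\ s_g^2),\qquad s_g^2=\hat\theta_g^2/\Delta^2+\|\hat\alpha_g\|^2. \tag{9}
$$
Here $a_g=\bar g-\hat\theta_g\bar y-\hat\alpha_g^{\mathrm T}\bar W$, where bars denote training means before centering. Note that $\|\bar W\|\le2$, $\|y\|^2\asymp m$ and $\sin(y,b)\to0$.

*Step 2: the list.* We claim that some listed labeling $g^*$ differs from $b$ on a fraction $\eta=o(\Delta_*^{-2})$ of $\mathcal T$. In setting (F), take $g^*=b$.

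In setting (R), Assumption 2 gives $\mathrm{var}(U)\le C$ and
$$
\mathrm{cov}(U,b)=P(b=0)EU_++P(b=1)EU_-\ge c.
$$
Thus $\sin^2(U,y)\le1-c$, and (8) implies $\sin^2(g_0,y)\le1-c/2$. It follows that $c\le|\hat\theta_{g_0}|\le C$, $|a_{g_0}|\le C$ and $s_{g_0}\le C$.

By (9), some grid point $(u,v)$ gives working signs on $\mathcal V$ with conditional mean $\sigma_i+O(1/n)$ and bounded variance. By Lemma 2, the expected loss at $\gamma'$ exceeds that at $\gamma$ by at least $c\|\gamma'-\gamma\|^2-C/n$. Symmetrization and contraction bound the uniform deviation of the averaged loss by $O_p(\sqrt{q/n})$. The minimizer is therefore within $O_p\{(q/n)^{1/4}\}$ of $\gamma$.

By the VC uniform law of large numbers, its labeling of $\mathcal T$ has error fraction $O_p\{(q/n)^{1/4}\}$. This is $o_p(1/\log n)$, which proves the claim.

*Step 3: the selected score.* Put $\tau=\sqrt\eta+1/\Delta$. By (8) and the choice of $\hat g$,
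$$
\sin^2(\hat g,y)\le\{1+o(1)\}\frac{\|y-g^*\|^2}{\|y\|^2}\le\{1+o(1)\}\frac{m\tau^2}{\|y\|^2}\to0. \tag{10}
$$
Hence $\sin(\hat g,b)\to0$. Let $\pi_0$ and $\pi_1$ be the proportions of ones in $\hat g$ within the two true subgroups. Comparing within-group and between-group variation gives
$$
\pi_0(1-\pi_0)+\pi_1(1-\pi_1)=o\{(\pi_1-\pi_0)^2\},
$$
which forces $|\pi_1-\pi_0|\to1$.

So $\hat g$ agrees with $b$ or with $1-b$ on all but $o(m)$ subjects. In setting (R), the second case is excluded by Assumption 2(iii) and the uniform law of large numbers. In setting (F), rename the subgroups if necessary. The argument for (5) is unaffected provided that, in that case, Step 2 of Algorithm 2 has the complementary labeling available. We therefore run it on the change-plane labelings together with their complements. This class has VC dimension at most $2q+1$, so (5) holds with $2q+1$ in place of $q$.

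Now $\|\hat g\|/\|y\|\to1$, so (10) gives $\|r_{\hat g}\|^2\le\{1+o(1)\}m\tau^2$. By (8), (9) and (6),
$$
a_{\hat g}\to0,\qquad\hat\theta_{\hat g}\to1,\qquad s_{\hat g}^2\le\{1+o(1)\}\frac{\tau^2}{1-\kappa'}\le\bar\Delta^{-2}.
$$

*Step 4: the target fold.* Condition on the other folds. Given $Z_i$, the variable $\sigma_i\hat\lambda_i$ is normal with mean $\bar\Delta^2\{1/2+o(1)\}$ and variance at most $\bar\Delta^2$.

In setting (R), Markov's inequality for $\exp(-\sigma_i\hat\lambda_i/2)$ gives the tail condition of Proposition 1 with
$$
\bar\rho=\exp[-\{1-o(1)\}\bar\Delta^2/8]=o(1/q).
$$
The working signs have bias at most $4\bar\rho$. Proposition 1 therefore gives exact recovery of the fold.

In setting (F), take $t=\sqrt{2\log n}+\epsilon'\Delta_*$, so that $\bar\Delta-t=\sqrt{2\log q}+\epsilon'\Delta_*$. Then $\pi=o(1/n)$ and $\eta=o(1/q)$ in (5), and the fold is again recovered exactly.

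The number of folds is fixed, and any two training sets share a positive fraction of the sample. The final matching of names is therefore correct. In setting (R), the algorithm solves polynomially many convex and eigenvalue problems.

*Part (ii).* Consider the submodel
$$
\mathbb Y_i=(y_i,W_i),\qquad y_i=b_i+\alpha^{\mathrm T}W_i+\xi_i/\Delta,
$$
with $(\xi_i,W_i)$ standard normal. Its Mahalanobis distance is $\Delta$ for every $\alpha\in\mathbb R^{M-1}$. Give $\alpha$ the prior $\mathcal N(0,L^2I)$. Conditionally on $W$, the design and $\gamma$,
$$
y\sim\mathcal N(b,\Omega^{-1}),\qquad\Omega=(\Delta^{-2}I+L^2WW^{\mathrm T})^{-1}.
$$
As $L\to\infty$, we have $\Omega\to\Delta^2P^\perp$, where $P^\perp$ now refers to all $n$ subjects, without centering. Choose $L=L_n$ so that the difference has norm at most one with probability tending to one.

Let $T$ be a fixed set of $\lfloor n/\log q\rfloor=o(n)$ subjects. The net argument of Step 1 gives $\|P^\perp_{TT}\|\le1-\kappa+o_p(1)$. So, with probability tending to one,
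$$
\Omega_{TT}\preceq\Delta_1^2I,\qquad\Delta_1^2=(1-\epsilon/2)\Delta_*^2.
$$
If $M>n$, then $P^\perp=0$ and this holds for every $\Delta$.

Reveal the labels outside $T$, which also fixes the subgroup names. There is then a sufficient statistic with law $\mathcal N(b_T,\Omega_{TT}^{-1})$. It can be simulated by adding independent noise to a $\mathcal N(b_T,\Delta_1^{-2}I)$ vector. Up to $o(1)$, no procedure can therefore do better than the best procedure for the subjects in $T$ with known parameters and distance $\Delta_1$.

In setting (R), apply Proposition 2 and note that $qG(-\Delta_1/2)/\log q\to\infty$.

In setting (F), place the design of Theorem 3(ii) on $T$, and give the other subjects fixed labels, half of each kind. For every $t$, either $t\le\sqrt{(2-\epsilon)\log n}$ or $\Delta_1-t\le\sqrt{(2-\epsilon)\log q}$. Hence
$$
\min_t\{|T|G(-t)+qG(t-\Delta_1)\}\to\infty,
$$
and the success probability tends to zero. ∎

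### S.6 Proof of Theorem 5

Necessity follows from Theorem 1(ii). For sufficiency, split the sample in half. On one half, compute the unweighted least squares estimator $(\tilde B,\tilde D,\tilde\gamma)$ and the residual covariance $\tilde\Phi$. The following bounds hold with probability tending to one.

Let $\mathbf E$ be the error matrix, and let $\mathbf H$ be the matrix of fitted minus true means. The columns of $\mathbf H$ lie in a space of dimension at most $p+2d$, determined by the covariates and the true and fitted labelings. If $\Pi$ projects onto that space, the least squares inequality gives $\|\mathbf H\|_F\le2\|\Pi\mathbf E\|_F$. Gaussian concentration and a union bound over labelings yield
$$
\|\mathbf H\|_F^2\le C(\mathrm{tr}\,\Phi+\|\Phi\|q\log n)\le CMq\log n.
$$

By the VC uniform law of large numbers, the matrices $\sum_iX_iX_i^{\mathrm T}I\{b_i=b_i(\tilde\gamma)=k\}$ are at least $cnI_p$. Using $k=0$ and then $k=1$ gives
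$$
\|\tilde B-B\|_F+\|\tilde D-D\|_F\le C\sqrt{Mq\log n/n}.
$$

The sample covariance of the errors is within $CM\sqrt{\log n/n}$ of $\Phi$ in operator norm, and $\|\mathbf E\|_F^2\le CnM$. Since the residual matrix is $\mathbf E-\mathbf H$, we get $\|\tilde\Phi-\Phi\|\le CM\sqrt{q\log n/n}$. The same bound holds for the inverses.

Also, $\|D\tilde X_i\|\le C\sqrt M$ and $\max_i\|\varepsilon_i\|\le C\sqrt{M\log n}$. The plug-in scores $\tilde\lambda_i$ on the other half therefore satisfy
$$
\max_i|\tilde\lambda_i-\lambda_i|\le CM^2\sqrt{q/n}\,\log n\le1.
$$

In the analysis we may thus replace $\tilde\lambda_i$ by its nearest point in $[\lambda_i-1,\lambda_i+1]$. Conditionally on the first half, Lemma 1 shows that these scores and their signs satisfy Proposition 1 with $\bar\rho=e^{1/2}\rho$. If $q\rho\to0$, Algorithm 1 recovers the second half exactly with probability tending to one. Exchanging the halves completes the proof. ∎
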